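# The Minimum Step Size of Projected Gradient Descent with Sampled Decision-Dependent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies repeated projected gradient descent (RPGD) when the expectation in a decision-dependent linear constraint is replaced by an average of $N$ samples. The existing analysis of RPGD assumes exact expectations and requires the step size $\eta$ to exceed a positive constant. We determine how small the step size can actually be. Let $\rho\in(0,1)$ be the normalized sensitivity of the constraints, and let $\theta=1+\frac{2}{\pi}\arcsin\rho$. We show that the minimum step size is of order $N^{-1/\theta}$. Above this order, the worst-case long-run mean-square error is of order $1/(N\eta^{\theta})$. Below it, the worst-case error grows exponentially, even if the samples are exact at the equilibrium. The bounds are dimension-free and match up to constant factors. The upper bound uses a multiplier of fractional order, and the lower bound uses a traveling wave that is sustained by zero-mean noise.

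## 1. Introduction

A deployed decision often changes the data on which it is evaluated. Performative prediction models this feedback through a distribution that depends on the decision [1]. Since the distribution is observed only through samples, stochastic gradient methods are central to the field [2,3]. For these methods, a smaller step size suppresses sampling noise.

Wang, Liu, Parisini, Zavlanos and Johansson extended the model to linear constraints whose right-hand side is a decision-dependent expectation [4]. In [5] they introduced repeated projected gradient descent (RPGD), which projects each gradient step onto the feasible set induced by the current decision. Their convergence theorem has an unusual hypothesis: the step size must be large enough. They explain that otherwise the motion of the feasible set may outweigh the gradient step [5, Remark 2]. Their analysis takes the expectation as known, whereas in applications such as parking management it has to be estimated.

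This paper asks how small the step size may be when the constraint is estimated from $N$ samples per iteration. With exact expectations, no lower bound turns out to be needed. With samples, a lower bound is necessary, and its order is

$$
N^{-1/\theta},\qquad \theta=1+\frac{2}{\pi}\arcsin\rho ,
$$

where $\rho$ is the normalized sensitivity of the constraints. The same exponent governs the mean-square error, which is of order $1/(N\eta^\theta)$ in the worst case. Thus a smaller step size amplifies constraint noise, and decision dependence changes the exponent of the amplification continuously between one and two.

The closest earlier work is [5]. In [2,3,6] the gradient is sampled but the feasible set is known, and [7] handles constraints through dual variables. Our equilibrium problem is also a quasi-variational inequality with a moving set. Such problems are studied in [8–10], and with sampled operators and inexact projections in [11]. The standard analysis of the projection method in this setting is a one-step contraction argument, which fails for small steps however large $N$ is. We know of no earlier sharp error bound in this regime.

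Our upper bound uses Zames–Falb multipliers [12] and the continuation argument of [13]; see [14] for their use in optimization. It also uses the observation from nonlinear interpolation that Lipschitz maps act boundedly on fractional Sobolev norms [15]. Our lower bound uses fractional differencing kernels [16] and the extension of Lipschitz maps [17], a standard way to build worst-case operators [18].

Section 2 states the problem and the assumptions. Section 3 presents the sampled algorithm and the main results. Section 4 constructs the examples that prove the lower bounds, and Section 5 concludes. The upper bound is proved in the Appendix.

## 2. Problem Setup

We write $\|\cdot\|$ for the Euclidean, Frobenius or $\ell_2$ norm, and $P_S$ for the projection onto a closed convex set $S$. Maxima of vectors are taken entrywise, and $v^+=\max\{v,0\}$. For a square-summable sequence $v$ we put $\hat v(\zeta)=\sum_i v_i\zeta^i$, where $|\zeta|=1$. An integral without limits is the mean over the unit circle. Complex powers use the principal branch.

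### 2.1 Problem Definition

As in [4,5], the problem is

$$
\min_x\ \mathbb E_{z\sim\mathcal D(x)}[l(x,z)]\quad\text{s.t.}\quad Gx\le \mathbb E_{w\sim\mathcal D_g(x)}[w], \tag{1}
$$

with $x\in\mathbb R^n$ and $G\in\mathbb R^{d_w\times n}$. All expectations are assumed to be well defined. Set

$$
f_{x'}(x)=\mathbb E_{z\sim\mathcal D(x')}[l(x,z)],\qquad \xi(x)=\mathbb E_{w\sim\mathcal D_g(x)}[w],
$$

and let $\mathcal C(b)=\{x:Gx\le b\}$ and $S(x)=\mathcal C(\xi(x))$.

**Definition 1** (Constrained Equilibrium Point [4]). A point $x_s$ is a constrained equilibrium point if it minimizes $f_{x_s}$ over $S(x_s)$.

Our goal is to determine how well RPGD approximates $x_s$ when $\xi$ is available only through samples. To isolate this effect, we keep the gradients exact.

### 2.2 Key Assumptions

Let $W_p$ denote the $p$-Wasserstein distance. Assumptions 1–3 are those of [5].

**Assumption 1.** The loss $l$ is twice continuously differentiable and $\gamma$-strongly convex in $x$. Its gradient $\nabla_xl$ is $\beta_x$-Lipschitz in $x$ and $\beta_z$-Lipschitz in $z$.

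**Assumption 2.** For all $x,y$, we have $W_1(\mathcal D(x),\mathcal D(y))\le\epsilon\|x-y\|$ and $W_1(\mathcal D_g(x),\mathcal D_g(y))\le\epsilon_g\|x-y\|$.

**Assumption 3.** The rows of $G$ are linearly independent, so that $\sigma=\sqrt{\lambda_{\min}(GG^{\mathrm T})}>0$.

We work with the normalized constants

$$
\rho=\frac{\epsilon_g}{\sigma},\qquad q=\frac{\beta_x-\gamma+2\epsilon\beta_z}{\beta_x+\gamma},\qquad \theta=1+\frac2\pi\arcsin\rho ,
$$

under the condition

$$
\rho>0,\qquad q^2+\rho^2<1. \tag{2}
$$

The hypotheses of [5, Theorem 1] imply $\rho<(1-q)/(1+q)$, which is stronger than $q^2+\rho^2<1$. For $\epsilon=0$, the latter inequality reads $\rho<2\sqrt{\gamma\beta_x}/(\gamma+\beta_x)$. This is Wachsmuth's sharp uniqueness condition for moving-set problems [9].

Sampling also requires control of second moments.

**Assumption 4.** For all $x,y$, we have $W_2(\mathcal D_g(x),\mathcal D_g(y))\le\epsilon_g\|x-y\|$. Moreover, $\mathbb E_{w\sim\mathcal D_g(x_s)}\|w-\xi(x_s)\|^2\le\sigma^2\nu^2$ for some $\nu\ge0$.

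Section 4.1 shows that under Assumptions 1–3 alone, no batch size makes small steps safe.

## 3. Algorithm

The method is RPGD with the expectation in the constraint replaced by a sample mean.

> **Algorithm 1: RPGD with Sampled Constraints**
>
> **Input:** initial point $x_0$, step size $\eta$, batch size $N$.
>
> For $t=0,1,2,\dots$, let $b_t$ be the mean of $N$ independent samples from $\mathcal D_g(x_t)$, and set
>
> $$x_{t+1}=P_{\mathcal C(b_t)}\{x_t-\eta\nabla f_{x_t}(x_t)\}.\tag{3}$$

We measure the step size relative to $\eta_*=2/(\gamma+\beta_x)$ and consider

$$
\alpha=\eta/\eta_*\in(0,1].
$$

Define $\mathcal T(x)=x-\eta_*\nabla f_x(x)$ and $G^\dagger=G^{\mathrm T}(GG^{\mathrm T})^{-1}$. The operator norm of $G^\dagger$ is $1/\sigma$, and $\mathcal C(b)=\mathcal C(0)+G^\dagger b$. We begin with two elementary lemmas.

**Lemma 1.** *Suppose Assumptions 1–3 and (2) hold. Then $\mathcal T$ is $q$-Lipschitz, $G^\dagger\xi$ is $\rho$-Lipschitz, and there is exactly one constrained equilibrium point.*

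*Proof of Lemma 1:* For fixed $x'$, the map $x\mapsto x-\eta_*\nabla f_{x'}(x)$ has Lipschitz constant $(\beta_x-\gamma)/(\beta_x+\gamma)$. Assumptions 1 and 2 give $\|\nabla f_x(y)-\nabla f_y(y)\|\le\epsilon\beta_z\|x-y\|$ and $\|\xi(x)-\xi(y)\|\le\epsilon_g\|x-y\|$. The first two claims follow.

The equilibrium points are the fixed points of $x\mapsto P_{S(x)}\mathcal T(x)$. For two arguments, let $\Delta$, $\Delta_1$ and $\Delta_2$ be the differences of the values of this map, of $\mathcal T$ and of $G^\dagger\xi$. Monotonicity of the normal cone of $\mathcal C(0)$ gives $\langle\Delta_1-\Delta,\Delta-\Delta_2\rangle\ge0$. Hence

$$
\|\Delta_1\|^2+\|\Delta_2\|^2-\|\Delta\|^2=\|\Delta_1+\Delta_2-\Delta\|^2+2\langle\Delta_1-\Delta,\Delta-\Delta_2\rangle\ge0 .
$$

The map is therefore a contraction with factor $\sqrt{q^2+\rho^2}$. ∎

**Lemma 2.** *Let $0\le\lambda<1$, $|\zeta|=1$, $B=1-\lambda\zeta$ and $\phi=\arg B$. For every $a\in(0,1)$,*

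$$
\cos a\phi-\cos\frac{a\pi}{2}\ \ge\ \Big(1-\cos\frac{a\pi}{2}\Big)\cos\phi,\qquad \cos\phi\ge\frac{|B|}{2}.
$$

*Proof of Lemma 2:* By symmetry, consider $\phi\in[0,\pi/2]$. The derivative of $\cos a\phi$ with respect to $\cos\phi$ is $a\sin a\phi/\sin\phi$. It increases with $\phi$, because $a\cot a\phi\ge\cot\phi$. So $\cos a\phi$ is a concave function of $\cos\phi\in[0,1]$ and lies above its chord. This is the first inequality. The second follows from $2\operatorname{Re}B-|B|^2=1-\lambda^2\ge0$. ∎

We can now state the upper bound, whose proof is given in the Appendix.

**Theorem 1.** *Suppose Assumptions 1–3 and (2) hold, let $\alpha\in(0,1]$ and $T\ge1$, and set*

$$
C_0=\frac{64}{(1-\rho)\big(\sqrt{1-\rho^2}-q\big)^3}.
$$

*(i) For arbitrary vectors $b_t$, the iteration (3) satisfies*

$$
\sum_{t=1}^T\|x_t-x_s\|^2\le C_0\left(\frac{4\|x_0-x_s\|^2}{\alpha^2}+\frac1{\alpha^{\theta}\sigma^2}\sum_{t=0}^{T-1}\|b_t-\xi(x_t)\|^2\right). \tag{4}
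$$

*(ii) If Assumption 4 also holds and $N\alpha^\theta\ge4C_0\rho^2$, then Algorithm 1 satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|x_t-x_s\|^2\le\frac{9C_0\|x_0-x_s\|^2}{\alpha^2T}+\frac{4C_0\nu^2}{N\alpha^\theta}. \tag{5}
$$

*If $\mathbb E_{w\sim\mathcal D_g(x)}\|w-\xi(x)\|^2\le\sigma^2\nu^2$ for every $x$, then (5) holds without the condition on $N\alpha^\theta$.*

The proof in [5] needs $\eta>\rho/(\gamma-\epsilon\beta_z)$. In contrast, taking $b_t=\xi(x_t)$ in (4) shows that exact RPGD converges for every $\eta\in(0,\eta_*]$. The next theorem, proved in Section 4.2, shows that both the error term and the step size condition in Theorem 1(ii) have the right order.

**Theorem 2.** *Fix constants $\gamma\le\beta_x$, $\beta_z$, $\epsilon$, $\epsilon_g$ and $\sigma$ that satisfy (2). There is $c>0$, depending only on $\rho$, such that the following hold for all $N,T\ge1$. In both cases the problem satisfies Assumptions 1–4.*

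*(i) Let $\alpha\le c$ and $\nu>0$. There is a problem in which $w-\xi(x)$ is bounded by $\sigma\nu$ and has a law independent of $x$, and an initial point with $\|x_0-x_s\|$ bounded independently of $T$, such that with probability at least $1/2$,*

$$
\|x_t-x_s\|^2\ge\frac{c\,\nu^2}{N\alpha^\theta}\qquad\text{for all }t\le T.
$$

*(ii) Let $N\alpha^\theta\le c$. There is a problem with $\nu=0$, and an initial point $x_0\ne x_s$, such that with probability at least $1/2$,*

$$
\|x_t-x_s\|\ge\tfrac12\big(1+(1-q)\alpha\big)^t\|x_0-x_s\|\qquad\text{for all }t\le T.
$$

When the samples are exact at the equilibrium, the two theorems give a dichotomy.

**Corollary 1.** *Fix constants as in Theorem 2. Let $R_T$ be the supremum of $\mathbb E\|x_T-x_s\|^2/\|x_0-x_s\|^2$ over all $x_0\neq x_s$ and all problems, of any dimension, that satisfy Assumptions 1–4 with $\nu=0$.*

- *If $(4C_0\rho^2/N)^{1/\theta}\le\alpha\le1$, then $R_T$ decays geometrically in $T$.*
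- *If $\alpha\le(c/N)^{1/\theta}$, then $R_T$ grows at least geometrically in $T$.*

*Proof of Corollary 1:* Let $J(x)=\sum_{t\ge0}\mathbb E[\|x_t-x_s\|^2\mid x_0=x]$ and $C=10C_0/\alpha^2$. In the first case, (5) gives $J(x)\le C\|x-x_s\|^2$. By the Markov property,

$$
\mathbb E[J(x_{t+1})\mid x_t]=J(x_t)-\|x_t-x_s\|^2\le(1-1/C)J(x_t).
$$

Since $J(x)\ge\|x-x_s\|^2$, we obtain $R_T\le C(1-1/C)^T$. In the second case, Theorem 2(ii) gives $R_T\ge\frac18(1+(1-q)\alpha)^{2T}$. ∎

**Remark 1.** A sampling error that tightens an active constraint moves the iterate immediately, and the gradient needs about $1/\alpha$ iterations to undo the move. If successive moves are orthogonal, their squared lengths add up, which gives the exponent one. The additional exponent $\frac2\pi\arcsin\rho$ comes from decision dependence: each move tightens other active constraints and so causes further moves. In the worst case, halving the step size requires about $2^\theta$ times as many samples per iteration to keep the same accuracy.

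**Remark 2.** As usual for dimension-free lower bounds, the problems in Theorem 2 depend on the horizon $T$, and their dimension grows with it. We do not require their mean response $\xi$ to be affine. We have not determined the sharp exponent for a fixed number of constraints or for affine $\xi$.

## 4. Worst-Case Examples

Both examples have the following form. Given a vector $\Lambda\ge0$ and a random map $\varphi(x,\omega)$, take

$$
l(x,z)=\frac\gamma2\|x\|^2-\beta_z\langle z,x\rangle+\langle\Lambda,x\rangle,\qquad G=-\sigma I .
$$

Let $\mathcal D(x)$ be the point mass at $\epsilon x$, and let $\mathcal D_g(x)$ be the law of $-\sigma\varphi(x,\omega)$. With $\kappa=\eta(\gamma-\epsilon\beta_z)=(1-q)\alpha$, Algorithm 1 becomes

$$
x_{t+1}=\max\Big\{(1-\kappa)x_t-\eta\Lambda,\ \frac1N\sum_{j=1}^N\varphi(x_t,\omega_{t,j})\Big\}. \tag{6}
$$

If $\mathbb E\varphi(0,\omega)=0$, then $x_s=0$.

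### 4.1 Scalar Problem

Let $p\in\{1,2\}$, $\Lambda=0$ and $\varphi(x,\omega)=3N\omega x$, where $\omega$ is a Bernoulli variable with mean $\pi_0=(\rho/(3N))^p$. Then $\mathcal D_g$ is $\epsilon_g$-Lipschitz in $W_p$.

For $x_0>0$, the ratios $x_{t+1}/x_t$ are independent and identically distributed. They are always at least $1-\kappa$, and they are at least $3$ with probability at least $N\pi_0/2$. For $\kappa\le1/2$, their logarithm therefore has mean at least $N\pi_0/2-2\kappa$. By the law of large numbers, $x_t\to\infty$ almost surely whenever $\kappa<N\pi_0/4$.

For $p=1$ this condition is $\kappa<\rho/12$, for every $N$. So under the assumptions of [5] alone, the sampled method does need a step size of order $\rho/(\gamma-\epsilon\beta_z)$. For $p=2$ the condition is $\kappa<\rho^2/(36N)$. To reach the larger order $N^{-1/\theta}$, we use many interacting constraints.

### 4.2 High-Dimensional Problem

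We first construct a wave that travels through the coordinates. Its constraint values $m_t$ depend on its states $u_t$ in a way that is $\rho$-Lipschitz up to an additive defect.

**Lemma 3.** *There are $\kappa_0,c_1,C_1>0$, depending only on $\rho$, with the following property. Let $0<\kappa\le\kappa_0$, $r\in\{1,1+\kappa\}$ and $L_t=(c_1\kappa^{-\theta})^{1/2}r^t$. Then there are $u_t,m_t\in\ell_2(\mathbb Z)$, $t\ge0$, such that*

$$
u_{t+1}=\max\{(1-\kappa)u_t,m_t\},\qquad \|u_t\|=r^t\|u_0\|\ge L_t,
$$

*and, for $0\le s<t$,*

$$
\|m_t-m_s\|^2+(L_t-L_s)^2\le\rho^2\|u_t-u_s\|^2+C_1r^{2t}. \tag{7}
$$

*For every $t\geq0$, (7) also holds with $u_s$, $m_s$ and $L_s$ replaced by zero.*

*Proof of Lemma 3:* Define $g\in(0,1/2)$ by $\sin\pi g=\rho/r$, and put $c_g=\cos\pi g$. Since $1\le r\le2$, the number $g$ stays in a compact subinterval of $(0,1/2)$ that depends only on $\rho$. Let $\lambda=(1-\kappa)/r\in[1-2\kappa,1-\kappa]$ and $B=1-\lambda\zeta$. Define real sequences by their transforms in the coordinate index:

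$$
\hat u_t=(r\zeta)^{t-1}B^{-g}\bar B^{-1},\qquad \hat m_t=\hat u_{t+1}-c_g(r\zeta)^t\big(\bar B^{-1-g}-1\big).
$$

We have $\hat u_{t+1}-(1-\kappa)\hat u_t=(r\zeta)^tB^{-g}$. By the binomial series, $u_{t+1}-(1-\kappa)u_t$ is nonnegative and vanishes at indices $i<t$. Likewise, $u_{t+1}-m_t$ is nonnegative and vanishes at indices $i\ge t$. This proves the recursion, and $\|u_t\|=r^t\|u_0\|$ is clear.

Let $\phi=\arg B$ and $h=|B|^{-1-g}=r|\hat u_0|$. Then

$$
\hat m_0=B^{-g}\bar B^{-1}\big(1-c_ge^{2\mathrm ig\phi}\big)+c_g .
$$

Lemma 2 with $a=2g$ gives

$$
|1-c_ge^{2\mathrm ig\phi}|^2=\sin^2\pi g-2c_g(\cos2g\phi-c_g)\le\frac{\rho^2}{r^2}-2c_g(1-c_g)\cos\phi .
$$

With $\Psi=c_g(1-c_g)h^2\cos\phi\ge0$, it follows that

$$
|\hat m_0|^2\le\rho^2|\hat u_0|^2-2\Psi+2h+1 .
$$

Lemma 2 also gives $\Psi\ge\frac12c_g(1-c_g)h^{(1+2g)/(1+g)}$. The exponent exceeds one, so $2h+1\le\Psi+C_1/2$ for a constant $C_1$ depending only on $\rho$. Hence

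$$
|\hat m_0|^2+\Psi\le\rho^2|\hat u_0|^2+C_1/2 . \tag{8}
$$

On the arc $|\arg\zeta|\le\kappa$, we have $\operatorname{Re}B\ge\kappa$ and $|B|\le3\kappa$. Therefore

$$
\int\Psi\ \ge\ \frac{\kappa}{\pi}\cdot\frac{c_g(1-c_g)}{3}\,(3\kappa)^{-2-2g}\ \ge\ c_1\kappa^{-\theta}
$$

for small $\kappa$. The last step uses $1+2g=\theta-O(\kappa)$ and $\kappa\log\kappa\to0$. Since $c_g(1-c_g)\le1/4\le r^{-2}$, we have $|\hat u_0|^2\ge\Psi$, and so $\|u_0\|\ge L_0$.

Finally, multiply (8) by $|(r\zeta)^t-(r\zeta)^s|^2$ and integrate. This factor is at least $(r^t-r^s)^2$ everywhere, and its mean is at most $2r^{2t}$. This gives (7). Multiplying by $r^{2t}$ instead gives the last claim. ∎

To remove the defect $C_1r^{2t}$, we add two blocks of variables. The block $v$ receives the sampling noise. The block $Z$ records $v$, and thereby keeps the states at different times apart.

*Proof of Theorem 2:* Take $r=1$ for part (i) and $r=1+\kappa$ for part (ii). Define constants $k$ and $\Theta>0$, depending only on $\rho$, by

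$$
k=\big\lceil(18\pi/\rho)^2\big\rceil,\qquad \frac{\rho^2}{2}\Big(\frac{\rho\Theta}{18\sqrt k}\Big)^2=C_1 .
$$

For small $c$, both parts have $\kappa\le\min\{\kappa_0,1/(8k)\}$. We first work in a Hilbert space and truncate at the end.

*Step 1: the intended trajectories.* Let $\omega=(e_J-e_{J'})/\sqrt2\in\mathbb R^M$, where $e_1,\dots,e_M$ is the standard basis and $J,J'$ are independent uniform indices. Then $\mathbb E\omega=0$ and $\|\omega\|\le1$. Let $\bar\omega_t$ be the mean of the batch drawn at time $t$. For the initial point, fix a further batch mean $\bar\omega_{-1}$ with $2N$ distinct indices.

Call an outcome *regular* if the $2N(T+1)$ indices of $\bar\omega_{-1},\dots,\bar\omega_{T-1}$ are all distinct. Choose $M$ so large that this has probability at least $1/2$.

Let $\psi_t\in\ell_2(\mathbb Z)$ have entries $\sqrt{2/k}\,\sin(\pi(i-t)/k)$ for $t\le i\le t+k$, and zero elsewhere. Then $\|\psi_t\|=1$ and $\|\psi_{t+1}-\psi_t\|=2\sin(\pi/(2k))$. Consequently,

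$$
\|\psi_t-\psi_s\|\le\pi\min\{|t-s|,k\}/k . \tag{9}
$$

For a regular outcome and $0\le t\le T$, define $x_t=(u_t,v_t,Z_t)$ by

$$
v_t=\sqrt{2N}\,\Theta r^t\bar\omega_{t-1},\qquad Y_t=\frac\rho2\,v_t^+\psi_t^{\mathrm T},\qquad Z_0=0,\qquad Z_{t+1}=(1-\kappa)Z_t+Y_t .
$$

Then $\|v_t^+\|=\Theta r^t$ and $\|v_t\|=\sqrt2\,\Theta r^t$. The matrices $Y_t$ are nonnegative and occupy disjoint sets of rows. In particular, $Z_{t+1}=\max\{(1-\kappa)Z_t,Y_t\}$.

*Step 2: different times are separated.* Let primes refer to a second regular outcome. For $s<t$ and $j=\min\{t-s,k\}$, we claim that

$$
\|Z_t-Z_s'\|\ge\frac{\rho\Theta}{2}\cdot\frac{r^tj}{9\sqrt k}. \tag{10}
$$

Fix $s$. Let $a_t$ be the squared norm of the part of $Z_t$ in the columns $i\ge s$, divided by $(\rho\Theta/2)^2$. Since the $Y_t$ occupy disjoint rows, $a_t$ is the same for every regular outcome. At most $k$ of the matrices $Y_0,\dots,Y_{s-1}$ meet these columns, so $a_s\le kr^{2s}$.

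For $t\ge s$ we have $a_{t+1}=(1-\kappa)^2a_t+r^{2t}$. As $2\kappa a_s\le r^{2t}/2$, this implies

$$
a_{t+1}-a_s\ge(1-\kappa)^2(a_t-a_s)+r^{2t}/2 .
$$

Iterating and using $((1-\kappa)/r)^{2k}\ge1-4\kappa k\ge1/2$, we get $a_t-a_s\ge r^{2t}j/4$. Since $a_s\le kr^{2t}$,

$$
\sqrt{a_t}-\sqrt{a_s}\ge r^t\big(\sqrt{k+j/4}-\sqrt k\big)\ge\frac{r^tj}{9\sqrt k}.
$$

The reverse triangle inequality on the columns $i\ge s$ gives (10).

*Step 3: a Lipschitz response.* Consider the set consisting of $0$ and all the points $x_t$ of all regular outcomes. On this set, define

$$
\Phi(0)=0,\qquad \Phi(x_t)=(m_t,Y_t,L_t).
$$

We check that $\Phi$ is $\rho$-Lipschitz, which also shows that it is well defined. There are three kinds of pairs.

- For two points with the same time, only the second component of $\Phi$ differs, and $\|Y_t-Y_t'\|\le\frac\rho2\|v_t-v_t'\|$.

- For $s<t$, the bounds (9) and (10) and the choice of $k$ give

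$$
\|Y_t-Y_s'\|\le\frac\rho2\|v_t-v_s'\|+\frac{\rho\Theta}{2}\cdot\frac{r^t\pi j}{k}\le\frac\rho2\big(\|v_t-v_s'\|+\|Z_t-Z_s'\|\big).
$$

  Thus $\|Y_t-Y_s'\|^2\le\frac{\rho^2}2(\|v_t-v_s'\|^2+\|Z_t-Z_s'\|^2)$. By (10) and the choice of $\Theta$, we also have $C_1r^{2t}\le\frac{\rho^2}2\|Z_t-Z_s'\|^2$. Together with (7), these give $\|\Phi(x_t)-\Phi(x_s')\|\le\rho\|x_t-x_s'\|$.

- For the pair $x_t$ and $0$, both $\|Y_t\|^2$ and $C_1r^{2t}$ are at most $\frac{\rho^2}2\|v_t\|^2$. The last claim of Lemma 3 then gives $\|\Phi(x_t)\|\le\rho\|x_t\|$.

By the Kirszbraun–Valentine theorem [17], a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Write such an extension as $\Phi(x)=(m(x),Y(x),L(x))$.

*Step 4: the problem.* Set $\varphi(x,\omega)=(m(x),\varsigma(x)\omega,Y(x))$, where

$$
\varsigma(x)=\sqrt{2N}\,\Theta\ \ \text{in part (i)},\qquad \varsigma(x)=\frac{\sqrt{2N}\,\Theta r}{L_0}\,L(x)\ \ \text{in part (ii)}.
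$$

In part (ii), the factor in front of $L(x)$ is at most one if $N\alpha^\theta\le c_1/(8\Theta^2)$, because $\kappa\le\alpha$ and $r\le2$. In both parts, therefore, $\varphi(\cdot,\omega)$ is $\rho$-Lipschitz for every $\omega$. This gives the Wasserstein bounds on $\mathcal D_g$ in Assumptions 2 and 4. Moreover $\mathbb E\varphi(0,\omega)=0$, so $x_s=0$.

Let $\Lambda$ vanish on the blocks $u$ and $Z$, and let all its entries on the block $v$ equal $3\Theta r^T/\eta$. Along the intended trajectories, the maximum in (6) on the block $v$ is then attained by the second argument, which is $\varsigma(x_t)\bar\omega_t=v_{t+1}$. By induction, on every regular outcome the iterates of (6) are exactly $x_0,\dots,x_T$.

In part (i), we have $\|x_t\|^2\ge c_1\alpha^{-\theta}$, and $\|x_0\|$ does not depend on $T$. Rescaling the states, the samples and $\Lambda$ by the factor $\nu/(\sqrt{2N}\Theta)$ preserves the Lipschitz constants. It bounds the noise by $\sigma\nu$ and gives

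$$
\|x_t\|^2\ge\frac{c_1\nu^2}{2\Theta^2N\alpha^\theta}.
$$

In part (ii), $\varphi(0,\omega)=0$, so $\nu=0$. Since $Z_0=0$, we have $\|x_t\|^2\ge\|u_t\|^2+\|v_t\|^2=r^{2t}\|x_0\|^2$.

*Step 5: finite dimension.* Let $\Pi$ be the projection that keeps $v$, and keeps the entries of $u$ and the columns of $Z$ with $|i|\le i_0$. On the range of $\Pi$, use the response $\Pi\varphi$ and the initial point $\Pi x_0$. The Lipschitz bounds, the noise bounds and the equilibrium are unchanged. The new update is the old update followed by $\Pi$. The old update is continuous, and there are finitely many regular outcomes. So on these outcomes the first $T$ iterates converge to those above as $i_0\to\infty$. A large $i_0$ proves both parts. ∎

## 5. Conclusion

This paper determined the step size and accuracy limits of RPGD with sampled constraints, uniformly in the dimension. The minimum step size is of order $N^{-1/\theta}$, and the long-run mean-square error is of order $1/(N\eta^\theta)$, where $\theta=1+\frac2\pi\arcsin\rho$. The lower bound on the step size in [5] is thus unnecessary for exact constraints, while a lower bound does become necessary under sampling. Open questions include the sharp dependence on the number of constraints and the exponent for affine responses.

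## Appendix. Proof of Theorem 1

Translate the variables so that $x_s=0$. Set

$$
K=S(0),\qquad n_*=\mathcal T(0),\qquad e(x)=\mathcal T(x)-\mathcal T(0),\qquad m(x)=G^\dagger(\xi(x)-\xi(0)),
$$

and let $d_t=G^\dagger(b_t-\xi(x_t))$. Then $0\in K$, and $\langle n_*,y\rangle\le0$ for all $y\in K$. The maps $e$ and $m$ vanish at $0$ and have Lipschitz constants $q$ and $\rho$. The update (3) reads

$$
x_{t+1}=P_{K+m(x_t)+d_t}\big\{(1-\alpha)x_t+\alpha(n_*+e(x_t))\big\}. \tag{11}
$$

We first treat trajectories that are known to be square summable.

**Lemma 4.** *Let $e$ and $m$ be any maps with the properties above. If $(x_t)$ and $(d_t)$ satisfy (11) and are square summable, then*

$$
\sum_{t\ge1}\|x_t\|^2\le C_0\Big(4\alpha^{-2}\|x_0\|^2+\alpha^{-\theta}\sum_{t\ge0}\|d_t\|^2\Big). \tag{12}
$$

*Proof of Lemma 4:* Transforms are now taken in time, and $|\cdot|$ denotes their pointwise norm in $\mathbb C^n$. For $t\ge0$, define

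$$
u_t=x_{t+1},\qquad y_t=x_{t+1}-m(x_t)-d_t,\qquad p_t=\frac{x_{t+1}-(1-\alpha)x_t}{\alpha}-e(x_t).
$$

Extend these sequences by zero to $t<0$. Put $m_t=m(u_{t-1})$ for $t\in\mathbb Z$, and let $\tilde d$ be the sequence $d$ with $m(x_0)$ added to $d_0$. With

$$
A=\frac{1-(1-\alpha)\zeta}{\alpha},\qquad H=\frac{1-\alpha}{\alpha}\,x_0+\sum_{t\ge0}e(x_t)\zeta^t,
$$

we have

$$
A\hat u=\hat p+H,\qquad \hat y=\hat u-\hat m-\hat{\tilde d}.
$$

Writing $\|H\|^2=\int|H|^2$, we also have

$$
\|H\|\le q\|u\|+\|x_0\|/\alpha,\qquad \|\tilde d\|\le\|d\|+\|x_0\|. \tag{13}
$$

Note that $\operatorname{Re}A\ge1$ and $|A|\le2/\alpha$. We fix

$$
a=2-\theta\in(0,1),\qquad \delta=\tfrac14\big(\sqrt{1-\rho^2}-q\big),\qquad \tau=\delta|A|^a,\qquad \phi=\arg A .
$$

The order $a$ is chosen so that $\cos(a\pi/2)=\rho$.

For $0<b<1$, $c>0$ and $\operatorname{Re}\lambda>0$, Cauchy's formula on the plane slit along the negative axis gives

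$$
\frac{\lambda}{1+c\lambda^b}=\frac1\pi\int_0^\infty\frac{\lambda}{\lambda+s}\cdot\frac{cs^b\sin\pi b}{|1+cs^be^{\mathrm i\pi b}|^2}\,ds. \tag{14}
$$

The weight is nonnegative, and it is integrable against $1/(1+s)$. This justifies the interchanges of integrals below.

*Step 1: the projection.* By (11), $y_t\in K$ and $\langle n_*-p_t,y_t-y\rangle\ge0$ for all $y\in K$. Taking $y=0$ gives $\langle p_t,y_t\rangle\le\langle n_*,y_t\rangle\le0$. Taking $y=y_{t-k}$ and summing gives

$$
\sum_{t=0}^T\langle p_t,y_t-y_{t-k}\rangle\le\sum_{T-k<t\le T}\langle n_*,y_t\rangle\le0 .
$$

By Parseval's identity, $\operatorname{Re}\int\hat p^*F\hat y\le0$ for $F=1$ and for $F=1-\zeta^k$, $k\ge1$.

For $s>0$, the function $s/(A+s)$ has nonnegative Taylor coefficients in $\zeta$, with sum $s/(1+s)<1$. Hence $A/(A+s)=1-s/(A+s)$ is a nonnegative combination of the functions $1$ and $1-\zeta^k$. By (14),

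$$
\operatorname{Re}\int\hat p^*\frac{A}{1+\delta A^a}\,\hat y\ \le\ 0. \tag{15}
$$

*Step 2: the decision dependence.* For a square-summable sequence $v$ on $\mathbb Z$, define

$$
\mathcal E(v)=\int|A|^2|\hat v|^2=\sum_t\|v_t\|^2+\frac{1-\alpha}{\alpha^2}\sum_t\|v_t-v_{t-1}\|^2 .
$$

Minimizing pointwise on the circle shows that

$$
\int\frac{|A|^2}{|A|^2+s}\,|\hat v|^2=\min_{v'}\big\{\|v-v'\|^2+s^{-1}\mathcal E(v')\big\}.
$$

Applying $m$ to every term of $v$ and $v'$ multiplies the expression in braces by at most $\rho^2$. The left-hand side is also invariant under time shifts. Therefore (14), with $\lambda=|A|^2$, $b=a/2$ and $c=\rho\delta$, yields

$$
\int\frac{|A\hat m|^2}{1+\rho\tau}\le\rho^2\int\frac{|A\hat u|^2}{1+\rho\tau}. \tag{16}
$$

*Step 3: combining the two inequalities.* Define

$$
Q=\frac{\hat p}{1+\delta\overline{A^a}},\qquad V=Q+H .
$$

Then $A\hat u=V+\delta\overline{A^a}Q$, and (15) says that $\operatorname{Re}\int Q^*A\hat y\le0$. Hence

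$$
2\operatorname{Re}\int Q^*A\hat u\le\int2|Q||A\hat m|+\int2|Q||A\hat{\tilde d}|. \tag{17}
$$

Since $H=V-Q$, the integrand on the left is

$$
2\operatorname{Re}Q^*A\hat u=|V|^2-|H|^2+(1+2\tau\cos a\phi)|Q|^2. \tag{18}
$$

The Cauchy–Schwarz inequality gives

$$
|A\hat u|^2\le(|V|+\tau|Q|)^2\le(1+\rho\tau)\big(|V|^2+\tau|Q|^2/\rho\big).
$$

Using Young's inequality and then (16), we find

$$
\int2|Q||A\hat m|\le\int(1+\rho\tau)|Q|^2+\int\frac{|A\hat m|^2}{1+\rho\tau}\le\int(1+2\rho\tau)|Q|^2+\rho^2\|V\|^2. \tag{19}
$$

Substituting (18) and (19) into (17) gives

$$
(1-\rho^2)\|V\|^2\le\|H\|^2+\int\Big(2|Q||A\hat{\tilde d}|-2\tau(\cos a\phi-\rho)|Q|^2\Big).
$$

By Lemma 2, $\cos a\phi-\rho\ge(1-\rho)\alpha|A|/2$. Maximizing over $|Q|$ therefore bounds the last integrand by

$$
\frac{|A|^2\,|\hat{\tilde d}|^2}{2\tau(\cos a\phi-\rho)}\le\frac{|A|^{1-a}\,|\hat{\tilde d}|^2}{\delta(1-\rho)\alpha}\le\Gamma^2\alpha^{-\theta}|\hat{\tilde d}|^2,\qquad \Gamma^2=\frac{2}{\delta(1-\rho)} .
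$$

Thus

$$
\sqrt{1-\rho^2}\,\|V\|\le\|H\|+\Gamma\alpha^{-\theta/2}\|\tilde d\|. \tag{20}
$$

*Step 4: returning to the iterates.* Since $|A|\ge1$ and $a<1$,

$$
|\hat u|\le|V|+\delta|Q|\le(1+\delta)|V|+\delta|H| .
$$

Together with (20), this gives

$$
\frac{\sqrt{1-\rho^2}}{1+2\delta}\,\|u\|\le\|H\|+\Gamma\alpha^{-\theta/2}\|\tilde d\| .
$$

The factor on the left is at least $\sqrt{1-\rho^2}-2\delta=q+2\delta$. Using (13), $\Gamma\ge1$ and $\theta\le2$, we conclude that

$$
2\delta\|u\|\le\Gamma\big(2\|x_0\|/\alpha+\alpha^{-\theta/2}\|d\|\big).
$$

Squaring gives (12), because $\Gamma^2/(2\delta^2)=C_0$. ∎

*Proof of part (i).* We remove the summability hypothesis by continuation, as in [13]. For $\lambda\in[0,1]$, consider (11) with $\lambda m$ in place of $m$. Call $\lambda$ *stable* if every trajectory with finitely many nonzero $d_t$ is square summable. The iterates $x_1,\dots,x_T$ do not depend on $d_t$ for $t\ge T$. So for a stable $\lambda$, Lemma 4 gives

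$$
\sum_{t=1}^T\|x_t\|^2\le C_0\Big(4\alpha^{-2}\|x_0\|^2+\alpha^{-\theta}\sum_{t=0}^{T-1}\|d_t\|^2\Big) \tag{21}
$$

for all $T$ and all sequences $d$.

The value $\lambda=0$ is stable. Indeed, once the errors stop, the update fixes $0$ and is a contraction with factor $1-\alpha(1-q)$.

Now let $\lambda$ be stable, and let $\lambda'\in[0,1]$ satisfy $4C_0\alpha^{-\theta}(\lambda'-\lambda)^2\le1$. A trajectory for $\lambda'$ is also a trajectory for $\lambda$, with errors $d_t+(\lambda'-\lambda)m(x_t)$. By (21),

$$
\sum_{t=1}^T\|x_t\|^2\le C_0\big(4\alpha^{-2}\|x_0\|^2+2\alpha^{-\theta}\|d\|^2\big)+\frac12\sum_{t=0}^{T-1}\|x_t\|^2 .
$$

The sums are therefore bounded in $T$, and $\lambda'$ is stable. After finitely many such steps we reach $\lambda=1$. Since $\|d_t\|\le\|b_t-\xi(x_t)\|/\sigma$, inequality (21) implies (4).

*Proof of part (ii).* Let $\operatorname{sd}(x)=(\mathbb E_{w\sim\mathcal D_g(x)}\|w-\xi(x)\|^2)^{1/2}$. Centering does not increase the $L^2$ norm. Hence every coupling $(w,w')$ of $\mathcal D_g(x)$ and $\mathcal D_g(0)$ satisfies

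$$
\operatorname{sd}(x)\le\operatorname{sd}(0)+(\mathbb E\|w-w'\|^2)^{1/2}.
$$

Assumption 4 then gives $\operatorname{sd}(x)\le\sigma(\nu+\rho\|x\|)$, and so

$$
\mathbb E\big[\|d_t\|^2\mid x_t\big]\le\frac2N\big(\nu^2+\rho^2\|x_t\|^2\big).
$$

By (21) and induction, $\Sigma_T=\sum_{t=1}^T\mathbb E\|x_t\|^2$ is finite. Taking expectations in (21) and using $N\alpha^\theta\ge4C_0\rho^2$, we obtain

$$
\Sigma_T\le\frac{4C_0\|x_0\|^2}{\alpha^2}+\frac{2C_0T\nu^2}{N\alpha^\theta}+\frac12\big(\|x_0\|^2+\Sigma_T\big).
$$

Rearranging gives (5). If $\operatorname{sd}(x)\le\sigma\nu$ for every $x$, then $\mathbb E\|d_t\|^2\le\nu^2/N$, and (5) follows directly from (21). ∎

## References

[1] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *International Conference on Machine Learning*, 2020.

[2] C. Mendler-Dünner, J. Perdomo, T. Zrnic, and M. Hardt. Stochastic optimization for performative prediction. In *Advances in Neural Information Processing Systems*, 2020.

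[3] D. Drusvyatskiy and L. Xiao. Stochastic optimization with decision-dependent distributions. *Mathematics of Operations Research*, 48(2), 2023.

[4] Z. Wang, C. Liu, T. Parisini, M. M. Zavlanos, and K. H. Johansson. Constrained optimization with decision-dependent distributions. arXiv:2310.02384, 2023.

[5] Z. Wang, C. Liu, T. Parisini, M. M. Zavlanos, and K. H. Johansson. Projected gradient descent for constrained decision-dependent optimization. arXiv:2508.08856, 2025.

[6] K. Wood, G. Bianchin, and E. Dall'Anese. Online projected gradient descent for stochastic optimization with decision-dependent distributions. *IEEE Control Systems Letters*, 6, 2021.

[7] C. K. Lauand and E. Dall'Anese. Online feedback optimization for constrained stochastic problems with decision-dependent distributions. arXiv:2606.19284, 2026.

[8] Y. Nesterov and L. Scrimali. Solving strongly monotone variational and quasi-variational inequalities. *Discrete and Continuous Dynamical Systems*, 31(4), 2011.

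[9] G. Wachsmuth. Elliptic quasi-variational inequalities under a smallness assumption: Uniqueness, differential stability and optimal control. arXiv:1909.02934, 2019.

[10] S. Adly, M. G. Cojocaru, and B. K. Le. State-dependent sweeping processes: Asymptotic behavior and algorithmic approaches. arXiv:2311.13092, 2023.

[11] Z. Alizadeh, B. M. Otero, and A. Jalilzadeh. An inexact variance-reduced method for stochastic quasi-variational inequality problems with an application in healthcare. In *Winter Simulation Conference*, 2022.

[12] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6(1), 1968.

[13] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42(6), 1997.

[14] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1), 2016.

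[15] L. Tartar. Interpolation non linéaire et régularité. *Journal of Functional Analysis*, 9, 1972.

[16] J. R. M. Hosking. Fractional differencing. *Biometrika*, 68(1), 1981.

[17] F. A. Valentine. A Lipschitz condition preserving extension for a vector function. *American Journal of Mathematics*, 67(1), 1945.

[18] E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson. Operator splitting performance estimation: Tight contraction factors and optimal parameter selection. *SIAM Journal on Optimization*, 30(3), 2020.
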